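# Fast Attention from Square Roots: An Elementary Proof of the Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li showed that if Orthogonal Vectors is hard in dimension $O(\log n)$ (LDOV), then constant-precision attention with logit spread $\kappa\ln n$ has time exponent exactly $1+\min\{\kappa,1\}$. The lower bound imports a gap theorem built from algebraic-geometry codes, a Merlin–Arthur protocol and expander walks. We prove the same statement, in dimension $O(\log n)$ as before, from elementary algebra and the inequalities of Chebyshev and Hoeffding. The new ingredient is an explicit multiplication code: substitute nested square roots over $\mathbb F_9$ into the multilinear extension of the message, and keep every $Q$-th coefficient of the resulting power series. Its analysis uses no genus, Riemann–Roch theorem or integral closure, and the gap it gives needs no amplification. A single attention gadget then covers every spread.

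## 1 Introduction

Attention replaces each of $n$ queries by a softmax-weighted average of $n$ values. Alman and Song [AS23] showed that the cost of approximating it depends on the size of the logits, and Haverbeck et al. [HAPM+26] extended their lower bound to constant precision. Li [Li26] then found the exact exponent in terms of the *spread*, the largest difference between two logits of one query.

These lower bounds need a gap: orthogonal pairs must receive much larger logits than other pairs, while the dimension stays $O(\log n)$. The gap comes from Rubinstein [Rub18], and in [Li26] from Chen's amplified version of it [Che18]. Rubinstein uses asymptotically good algebraic-geometry codes, constructed by the algorithm of Shum et al. [SAK+01]. Most of the difficulty of the exponent theorem lies in this chain of imports. This paper replaces the chain by a short calculation with power series.

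### 1.1 Results

We give a complete proof of the main theorem of [Li26].

**Theorem A** (The exponent [Li26, Theorem A]; Proposition 4.1 and Theorem 4.2)**.** *Let $\varepsilon\in(0,1)$ and $\kappa>0$ be constants, and consider attention with spread $\kappa\ln n$ and precision $\varepsilon$.*

*(i) It can be solved in time $n^{1+\min\{\kappa,1\}+o(1)}$ whenever the dimension is $n^{o(1)}$.*

*(ii) Under LDOV, each $\gamma>0$ has a constant $C$ for which time $O(n^{1+\min\{\kappa,1\}-\gamma})$ is impossible in dimension $\lceil C\log n\rceil$. Scalar values in $\{-1,1\}$ suffice for this, and so do values in $\{0,1\}$ when $\varepsilon<1/2$.*

The lower bound extends to every larger dimension up to $n^{o(1)}$. It rests on the following encoding. Here $\operatorname{ord}$ is the smallest exponent that occurs in a power series.

**Theorem B** (An explicit multiplication code; Theorem 3.2)**.** *For every power of two $N\ge2$ there is an explicit linear map $E:\mathbb F_9^N\to\mathbb F_9[[z]]^N$ such that $E(\varphi)$ has constant term $\varphi$, and every nonzero linear combination $g$ of coordinatewise products $E(\varphi)E(\varphi')$ satisfies $\sum_\sigma\operatorname{ord}g_\sigma\le8N$.*

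Two different combinations therefore agree modulo $z^h$ in at most a fraction $8/h$ of their coordinates. A constant $h$ gives any constant gap over an alphabet of constant size.

### 1.2 What is new

The new part is the map $E$ and its analysis. The equation behind it, $y^2=x(1-x)$ over $\mathbb F_9$, defines a known tower of curves [GST97, GSR03]. The usual way to obtain codes from a tower is to bound its genus, deduce from Riemann–Roch that many functions have few poles, and compute such functions by an algorithm. We write the functions down, with the message visible as their constant terms.

| Step | [Li26] and its imports | This paper |
|---|---|---|
| Multiplication code | genus bound, Riemann–Roch, basis algorithm | one formula, analyzed in Appendix B.1 |
| Field | characteristic grows with the block size | always $\mathbb F_9$ |
| Large gap | expander walks | keep more coefficients |
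| Attention gadget | tuned dummy key; separate proofs above and below $\ln n$ | zero keys; one proof for all $\kappa$ |

*Table 1: The two proofs of the lower bound.*

The remaining steps adapt known ideas. Comparing a sum of products of codewords with a guessed codeword is the method of Aaronson and Wigderson [AW09], turned into vectors as in [ARW17, Rub18]. Expanding a block of coordinates so that its intersection indicator becomes an inner product is standard; see [Li26, Section 4.1] for one version. Dummy keys appear in [AS23, HAPM+26, Li26]. The sampling algorithm, and the idea of grouping and copying keys, are from [Li26].

Our constant $C$ is large: it is doubly exponential in $c/\gamma^2$, where $c$ is the dimension constant supplied by LDOV. Theorem A asserts no bound on $C$.

**Organization.** Section 2 fixes notation, Section 3 builds the gap, and Section 4 derives Theorem A. Section 5 discusses related work. The full proofs are in Appendices B and C.

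**AI disclosure.** This paper was written by Claude (Anthropic). Its proofs have not been machine-checked.

## 2 Preliminaries

Logarithms written $\log$ are binary. For a statement $\mathcal P$, the symbol $[\mathcal P]$ is $1$ if $\mathcal P$ holds and $0$ otherwise.

### 2.1 Attention and the hypothesis

**Definition 2.1** (Approximate attention)**.** An input to $\mathsf{ATT}(n,d,W,\varepsilon)$ has $n$ queries $q_i\in\mathbb R^d$, $n$ keys $k_j\in\mathbb R^d$, and $n$ values $v_j\in[-1,1]^{d_v}$ with $d_v\le d$. Its logits $\ell_{ij}=\langle q_i,k_j\rangle$ satisfy $\ell_{ij}-\ell_{ij'}\le W$ for all $i,j,j'$. With probability at least $2/3$, an algorithm must approximate all coordinates of all the outputs
$$o_i=\frac{\sum_je^{\ell_{ij}}v_j}{\sum_je^{\ell_{ij}}}$$
to additive error $\varepsilon$.

We use the computational model of [Li26]. Inputs are rationals with $O(\log(n/\varepsilon))$ bits, and an operation is arithmetic at this length or an exponential with relative error $\varepsilon/100$.

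The problem $\mathsf{OV}_{n,m}$ is to decide, for lists $A,B$ of $n$ vectors in $\{0,1\}^m$, whether $\langle a,b\rangle=0$ for some $a\in A$ and $b\in B$.

**Hypothesis 2.2** (LDOV)**.** Each $\gamma>0$ has an integer $c\ge1$ such that no bounded-error randomized algorithm solves $\mathsf{OV}_{n,\lceil c\log n\rceil}$ in time $O(n^{2-\gamma})$.

### 2.2 Power series

Let $\mathbb F=\mathbb F_9$, and fix $\iota\in\mathbb F$ with $\iota^2=-1$. Let $\mathbb L=\mathbb F((1/x))$ be the field of formal series $\sum_{k\le k_0}c_kx^k$. The *degree* of a nonzero series is its largest exponent, and degrees add under multiplication. We use three basic facts.

**(S1)** A power series over $\mathbb F$ with constant term $1$ has a unique square root with constant term $1$. Since $2$ is invertible, its coefficients can be solved for one at a time.

**(S2)** If $Q$ is a power of $3$, the $Q$-th power map is additive, and it is a bijection on $\mathbb F$. So a series whose exponents are all divisible by $Q$ is a $Q$-th power.

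**(S3)** For $P\in\mathbb F[x]$, the substitution $x\mapsto x+Ps$ is a ring homomorphism $\mathbb L\to\mathbb L[[s]]$ that is the identity modulo $s$. It is defined termwise by $x^k\mapsto\sum_{l\ge0}\binom kl x^{k-l}P^ls^l$, and it is multiplicative by Vandermonde's identity.

## 3 A gap from square roots

This section proves Theorem B and turns it into a gap for inner products.

### 3.1 The encoding

Fix $r\ge1$, and put $\Omega=\{-1,1\}^r$, $N=2^r$ and $Q=3^r$. For each $\sigma\in\Omega$, define series in $\mathbb L$ by $x_0=x$ and
$$x_j^2=x_{j-1}(1-x_{j-1}),\qquad x_j\text{ has leading term }\sigma_j\iota^jx\qquad(1\le j\le r).\tag{1}$$
The right side of the equation has leading term $\iota^{2j}x^2$, so $x_j$ exists and is unique by (S1). It depends only on $\sigma_1,\dots,\sigma_j$, and flipping $\sigma_j$ negates it.

Letting $\sigma$ vary, we regard each $x_j$ as an element of the ring $\mathbb L^\Omega$, with coordinatewise operations. A subscript $\sigma$ selects a coordinate.

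**Definition 3.1** (The encoding)**.** For $\varphi\in\mathbb F^\Omega$, let $p_\varphi$ be the multilinear polynomial with $p_\varphi(\sigma_1\iota,\sigma_2\iota^2,\dots,\sigma_r\iota^r)=\varphi_\sigma$ for all $\sigma$. Expand
$$p_\varphi(x_1/x,\dots,x_r/x)=\sum_{k\ge0}c_kx^{-k},\qquad c_k\in\mathbb F^\Omega,$$
and set
$$E(\varphi)=\sum_{k\ge0}c_{kQ}\,z^k\in\mathbb F[[z]]^\Omega .$$
Let $S$ be the $\mathbb F$-linear span of all products $E(\varphi)E(\varphi')$.

**Theorem 3.2** (Products have few zeros)**.**

*(i) The map $E$ is linear, $E(\varphi)$ has constant term $\varphi$, and $E(\varphi)\bmod z^h$ is computable in time $\operatorname{poly}(N,h)$.*

*(ii) If $g\in S$ is nonzero, then every $g_\sigma$ is nonzero and $\sum_\sigma\operatorname{ord}g_\sigma\le8N$.*

*Proof idea.* The coordinates of a nonzero element of $R=\mathbb F[x_0,\dots,x_r]$ multiply to a nonzero polynomial in $x$, so their degrees have a nonnegative sum. Deleting the terms whose exponent is not divisible by $Q$ keeps an element in $R$, up to a denominator $(x-x^3)^Q$. This denominator has degree $3Q$, which is a constant when measured in powers of $z=x^{-Q}$. Appendix B.1 contains the proof. □

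### 3.2 Gap vectors

**Lemma 3.3** (Gap vectors)**.** *For all integers $c,\tau\ge1$ there is $C$ with the following property. For large $n$ there are an integer $N\ge2$, a set $\Psi$ of size at most $n^{1/\tau}$, and Boolean vectors $X_\psi(a),Y(b)$ of a common dimension at most $C\log n$, indexed by $\psi\in\Psi$ and $a,b\in\{0,1\}^{\lceil c\log n\rceil}$, such that:*

*(i) $0\le\langle X_\psi(a),Y(b)\rangle\le N$ always;*

*(ii) if $\langle a,b\rangle=0$, then $\langle X_\psi(a),Y(b)\rangle=N$ for some $\psi$;*

*(iii) if $\langle a,b\rangle\ne0$, then $\langle X_\psi(a),Y(b)\rangle\le N/\tau$ for every $\psi$.*

*The set $\Psi$ can be listed in time $n^{1/\tau}\operatorname{polylog}n$, and each vector can be computed in time $\operatorname{polylog}n$.*

*Proof idea.* Cut the coordinates into $N$ blocks of constant size. A sum of constantly many products of encodings gives an element $g\in S$ whose constant terms mark the blocks where $a$ and $b$ intersect. The index $\psi$ guesses a truncated element of $S$ with all constant terms zero. The inner product counts the coordinates where this guess agrees with $g$. Appendix B.2 contains the proof. □

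## 4 The exponent

### 4.1 Sampling

**Proposition 4.1** (Sampling)**.** *For constants $\kappa>0$ and $\varepsilon\in(0,1)$, the problem $\mathsf{ATT}(n,d,\kappa\ln n,\varepsilon)$ can be solved with $O(n^{1+\min\{\kappa,1\}}d\log(nd))$ operations.*

This gives Theorem A(i). For $\kappa<1$, each query attends to random samples of $O(n^\kappa)$ keys (Appendix C.1).

### 4.2 Hardness at every spread

**Theorem 4.2** (Hardness)**.** *Assume Hypothesis 2.2. Let $\kappa,\gamma>0$ and $\kappa'=\min\{\kappa,1\}$. There is $C$ such that $\mathsf{ATT}(n,d,\kappa\ln n,\varepsilon)$ has no $O(n^{1+\kappa'-\gamma})$ algorithm for any constant $\varepsilon\in(0,1)$ and any $d$ with $\lceil C\log n\rceil\le d\le n^{o(1)}$. The hard instances have $d_v=1$, logits in $[0,\kappa'\ln n]$ and values in $\{-1,1\}$. If $\varepsilon<1/2$, the values can be taken in $\{0,1\}$.*

*Proof idea.* Fix a small $\theta$. Take about $n^{\kappa'-3\theta}$ gap vectors as keys, copy each about $n^{1-\kappa'+\theta}$ times, and fill the instance with zero keys. The zero keys have total weight about $n$. Without an orthogonal pair, the other keys weigh at most $n^{1-\theta}$. With an orthogonal pair and the right $\psi$, they weigh $\Omega(n^{1+\theta})$ for some query. Appendix C.2 contains the proof. □

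This gives Theorem A(ii).

## 5 Related work and open problems

**Gaps from Orthogonal Vectors.** The framework of [ARW17] was brought to dimension $O(\log n)$ in [Rub18] and refined in [Che18, CW19, AR23], each time with algebraic-geometry codes. Lemma 3.3 is a qualitative form of Chen's gap lemma [Che18, Lemma 3.3]. Its statement is known, and our contribution is its proof through Theorem 3.2.

**Codes and power series.** Keeping the coefficients in one residue class is the Cartier operation from Christol's theorem [Chr79]. That it shrinks poles is central to Speyer's proof of that theorem, as developed by Bridy [Bri17]. Couvreur [Cou14] used the Cartier operator for another coding purpose, the study of subfield subcodes. Truncated local expansions were used as code symbols by Rosenbloom and Tsfasman [RT97]. We know of no earlier use of the Cartier operation to write down a good code from a tower. Anqi Li [ALi26] recently constructed good multiplication codes that are also locally testable, using high-dimensional expanders and lifted Reed–Solomon codes.

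**Open Problem 1** (The dimension constant)**.** The reductions of [CW19, AR23] obtain additive gaps that depend polynomially on their parameters. Can an equally elementary argument prove Theorem 4.2 with $C$ polynomial in $c/\gamma$?

## References

[ALi26] Anqi Li. Good multiplicative locally testable codes from coset complexes over matrix algebras. arXiv:2612.16305, 2026.

[AR23] Elie Abboud and Noga Ron-Zewi. Finer-grained reductions in fine-grained hardness of approximation. arXiv:2311.00798, 2023.

[ARW17] Amir Abboud, Aviad Rubinstein, and Ryan Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[AS23] Josh Alman and Zhao Song. Fast attention requires bounded entries. In *NeurIPS*, 2023.

[AW09] Scott Aaronson and Avi Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[Bri17] Andrew Bridy. Automatic sequences and curves over finite fields. *Algebra & Number Theory*, 11, 2017. arXiv:1604.08241.

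[Che18] Lijie Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*, 2018. arXiv:1802.02325.

[Chr79] Gilles Christol. Ensembles presque périodiques $k$-reconnaissables. *Theoretical Computer Science*, 9, 1979.

[Cou14] Alain Couvreur. Codes and the Cartier operator. *Proceedings of the AMS*, 142, 2014. arXiv:1206.4728.

[CW19] Lijie Chen and Ryan Williams. An equivalence class for orthogonal vectors. In *SODA*, 2019.

[GSR03] Arnaldo Garcia, Henning Stichtenoth, and Hans-Georg Rück. On tame towers over finite fields. *Journal für die reine und angewandte Mathematik*, 557, 2003.

[GST97] Arnaldo Garcia, Henning Stichtenoth, and Michael Thomas. On towers and composita of towers of function fields over finite fields. *Finite Fields and Their Applications*, 3, 1997.

[HAPM+26] Lukas Haverbeck, Carmen Amo Alonso, Andres Felipe Posada-Moreno, Sebastian Trimpe, and Marco Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

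[Lam95] Leslie Lamport. How to write a proof. *American Mathematical Monthly*, 102(7), 1995.

[Li26] Xiaoyu Li. Fast attention after SETH: The exact exponent and the hypotheses behind it. hexagon:2611.00132v1, 2026.

[RT97] M. Yu. Rosenbloom and M. A. Tsfasman. Codes for the $m$-metric. *Problems of Information Transmission*, 33, 1997.

[Rub18] Aviad Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018. arXiv:1803.00904.

[SAK+01] Kenneth Shum, Ilia Aleshnikov, P. Vijay Kumar, Henning Stichtenoth, and Vinay Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Transactions on Information Theory*, 47(6), 2001.

## A Roadmap of the appendix

The lower bound is the chain Theorem 3.2 ⇒ Lemma 3.3 ⇒ Theorem 4.2. Proposition 4.1 is independent of it. Each proof is divided into numbered claims, following Lamport [Lam95].

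## B Proofs for Section 3

### B.1 The encoding

*Proof of Theorem 3.2.* Let $R=\mathbb F[x_0,\dots,x_r]\subseteq\mathbb L^\Omega$ and $P=x-x^3$. Let $T:\mathbb L^\Omega\to\mathbb L^\Omega[[s]]$ be the substitution $x\mapsto x+Ps$ of (S3), applied in every coordinate.

**⟨1⟩1.** Part (i) holds.

PROOF: Interpolation and coefficient extraction are linear. At $\sigma$, the series $x_j/x$ has constant term $\sigma_j\iota^j$, so $c_0=\varphi$. By (1),
$$(x_j/x)^2=(x_{j-1}/x)\,(1/x-x_{j-1}/x).$$
So (S1) gives the first $hQ$ coefficients of $x_j/x$ from those of $x_{j-1}/x$. The time is polynomial because $Q\le N^2$ and $p_\varphi$ has at most $N$ monomials.

**⟨1⟩2.** If $G\in R$ is nonzero, then $\prod_\sigma G_\sigma$ is a nonzero polynomial in $x$.

PROOF: Define rings
$$R_0=\mathbb F[\xi_0],\qquad R_j=R_{j-1}[\xi_j]\big/\big(\xi_j^2-\xi_{j-1}(1-\xi_{j-1})\big).$$
The monomials $\xi_0^k\prod_{j\in I}\xi_j$, with $k\ge0$ and $I\subseteq\{1,\dots,r\}$, form a basis of $R_r$. By (S1), there is a homomorphism $R_r\to\mathbb F[[t]]$ that sends $\xi_0$ to $t^N$ and $\xi_j$ to a series with lowest term $t^{N/2^j}$. The images of the basis monomials have the pairwise distinct orders $kN+\sum_{j\in I}N/2^j$. So this homomorphism is injective, and $R_r$ is an integral domain.

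Now $G$ is the image of a nonzero $H_r\in R_r$ under $\xi_j\mapsto x_j$. For $j=r,\dots,1$, write $H_j=u+v\xi_j$ with $u,v\in R_{j-1}$, and put
$$H_{j-1}=(u+v\xi_j)(u-v\xi_j).$$
This is a nonzero element of $R_{j-1}$. Flipping $\sigma_j$ negates $x_j$ and fixes $x_0,\dots,x_{j-1}$. So the value of $H_{j-1}$ at $(\sigma_1,\dots,\sigma_{j-1})$ is the product of the values of $H_j$ at the two extensions by $\sigma_j=\pm1$. Hence $\prod_\sigma G_\sigma=H_0(x)$.

**⟨1⟩3.** $T(R)\subseteq R[[s]]$.

PROOF: Every coordinate of $x_j-x_j^3$ is nonzero, so we can write
$$Tx_j=x_j+(x_j-x_j^3)\,e_j,\qquad e_j\in s\,\mathbb L^\Omega[[s]].$$
Since $T$ is a ring homomorphism fixing $\mathbb F$, it suffices to show that every $e_j$ has coefficients in $R$. We use induction on $j$, starting from $e_0=s$.

Put $y=x_j$ and $v=1+x_{j-1}$. In characteristic $3$, equation (1) gives
$$y^2+v^2=1,\qquad x_j-x_j^3=yv^2,\qquad x_{j-1}-x_{j-1}^3=vy^2.$$
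Thus $Ty=y(1+v^2e_j)$ and $Tv=v(1+y^2e_{j-1})$. Expand the identity $(Ty)^2+(Tv)^2=y^2+v^2$ and cancel $y^2v^2$, which is invertible in $\mathbb L^\Omega$. As $2=-1$, the result is
$$e_j=-e_{j-1}+y^2e_{j-1}^2+v^2e_j^2.$$
The series $e_j$ has no constant term, so the coefficient of $s^k$ in $e_j^2$ involves only coefficients of $e_j$ with index below $k$. By induction on $k$, all coefficients of $e_j$ lie in $R$.

**⟨1⟩4.** Let $\Pi f$ be the sum of the terms of $f$ whose exponents are divisible by $Q$. If $f\in R$, then $P^Q\,\Pi f\in R$.

PROOF: Sort the terms of $f$ by their exponent modulo $Q$. By (S2), this gives $f=\sum_{k=0}^{Q-1}x^kf_k^Q$ with $f_k\in\mathbb L^\Omega$ and $\Pi f=f_0^Q$. Since $Tf_k\equiv f_k\pmod s$, we have $T(f_k^Q)\equiv f_k^Q\pmod{s^Q}$. Therefore
$$Tf\equiv H(s):=\sum_{k=0}^{Q-1}(x+Ps)^kf_k^Q\pmod{s^Q}.$$
The polynomial $H$ has degree below $Q$, so its coefficients are coefficients of $Tf$. They lie in $R$ by ⟨1⟩3. Finally $\Pi f=H(-x/P)$, and multiplying by $P^Q$ clears the denominators.

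**⟨1⟩5.** Q.E.D.

PROOF: The element $f=x^Qp_\varphi(x_1/x,\dots,x_r/x)$ lies in $R$, because $\deg p_\varphi\le r\le Q$. By Definition 3.1, $\Pi f=x^QE(\varphi)(x^{-Q})$. So ⟨1⟩4 gives
$$(xP)^Q\,E(\varphi)(x^{-Q})\in R\qquad\text{for every }\varphi.$$
Take products and linear combinations. For nonzero $g\in S$, it follows that $G=(xP)^{2Q}g(x^{-Q})$ is a nonzero element of $R$. By ⟨1⟩2, no coordinate of $G$ is zero, and since $\deg(xP)=4$,
$$0\le\sum_\sigma\deg G_\sigma=Q\sum_\sigma(8-\operatorname{ord}g_\sigma).$$
This is part (ii). □

### B.2 Gap vectors

*Proof of Lemma 3.3.* Put $h=8\tau$ and $w=14ch\tau$. Let $N=2^r$ be the largest power of two with $9^{h\tau N}\le n$. For large $n$ we have $2\le N\le\log n$ and $N>\log n/(7h\tau)$, so $wN\ge\lceil c\log n\rceil$. Pad $a$ and $b$ with zeros, and cut them into blocks $a_\sigma,b_\sigma\in\{0,1\}^w$ indexed by $\sigma\in\Omega$.

**⟨1⟩1.** For $u\in\{0,1\}^w$, let
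$$A_u=E\big(\sigma\mapsto[\langle a_\sigma,u\rangle>0]\big),\qquad B_u=E\big(\sigma\mapsto[b_\sigma=u]\big).$$
Then $g=\sum_uA_uB_u$ lies in $S$, and $g(0)=0$ if and only if $\langle a,b\rangle=0$.

PROOF: By Theorem 3.2(i), the constant term of $g_\sigma$ is $\sum_u[\langle a_\sigma,u\rangle>0]\,[b_\sigma=u]=[\langle a_\sigma,b_\sigma\rangle>0]$.

**⟨1⟩2.** The set $\Psi=\{g'\bmod z^h: g'\in S,\ g'(0)=0\}$ has at most $n^{1/\tau}$ elements and can be listed in the stated time.

PROOF: It is a subspace of $(\mathbb F[z]/z^h)^\Omega$, which has $9^{hN}\le n^{1/\tau}$ elements. The space $S\bmod z^h$ is spanned by the $N^2$ products of encodings of unit vectors. So Gaussian elimination finds a basis of $\Psi$ in time $\operatorname{poly}(N)$.

**⟨1⟩3.** Index coordinates by pairs $(\sigma,\beta)$, where $\sigma\in\Omega$ and $\beta=(\beta_u)_u\in(\mathbb F[z]/z^h)^{\{0,1\}^w}$. With congruences taken modulo $z^h$, let
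$$X_\psi(a)_{\sigma,\beta}=\Big[\sum_uA_{u,\sigma}\beta_u\equiv\psi_\sigma\Big],\qquad Y(b)_{\sigma,\beta}=\big[\beta_u\equiv B_{u,\sigma}\text{ for all }u\big].$$
Then $\langle X_\psi(a),Y(b)\rangle$ is the number of $\sigma$ with $g_\sigma\equiv\psi_\sigma$.

PROOF: For each $\sigma$, exactly one $\beta$ has $Y(b)_{\sigma,\beta}=1$. At that $\beta$, the condition defining $X_\psi(a)$ reads $g_\sigma\equiv\psi_\sigma$.

**⟨1⟩4.** Q.E.D.

PROOF: The dimension is $CN\le C\log n$ for $C=9^{h2^w}$, and Theorem 3.2(i) bounds the time to compute each vector. Step ⟨1⟩3 gives (i).

If $\langle a,b\rangle=0$, then $\psi=g\bmod z^h$ belongs to $\Psi$ by ⟨1⟩1. This gives (ii).

Otherwise let $\psi=g'\bmod z^h$, with $g'\in S$ and $g'(0)=0$. By ⟨1⟩1, $g-g'$ is a nonzero element of $S$. Every $\sigma$ counted in ⟨1⟩3 has $\operatorname{ord}(g-g')_\sigma\ge h$. By Theorem 3.2(ii), there are at most $8N/h=N/\tau$ such $\sigma$. This gives (iii). □

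## C Proofs for Section 4

### C.1 Sampling

*Proof of Proposition 4.1.* For $\kappa\ge1$, evaluate the outputs directly with $O(n^2d)$ operations, rounding as in ⟨1⟩2. For $\kappa<1$, put $K=\lceil288n^\kappa/\varepsilon^2\rceil$.

**⟨1⟩1.** Fix a query and a value coordinate, with true output $o$. Attention over $K$ independent uniformly random keys is within $\varepsilon/2$ of $o$ with probability at least $3/4$.

PROOF: Scale the weights $e^{\ell_{ij}}$ by a common factor to obtain $\omega_j\in[1,n^\kappa]$, and let $\mu\ge1$ be their mean. For uniform $j$, each of the two variables
$$Z_\pm=\omega_j\big(\pm(v_j-o)-\varepsilon/2\big)$$
has mean $-\varepsilon\mu/2$ and second moment at most $9n^\kappa\mu\le9n^\kappa\mu^2$. An error above $\varepsilon/2$ makes the sample sum of $Z_+$ or of $Z_-$ positive. By Chebyshev's inequality, each of these events has probability at most $36n^\kappa/(K\varepsilon^2)\le1/8$.

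**⟨1⟩2.** Finite precision adds error at most $\varepsilon/2$.

PROOF: Compute the logits in use to additive error $\varepsilon/100$, subtract their maximum, and exponentiate. Up to a common factor, each weight then has relative error at most $\eta=\varepsilon/10$. This moves an average of numbers in $[-1,1]$ by at most $2\eta/(1-\eta)<\varepsilon/4$. The largest weight is $1$, so carrying out the sums and the division with $O(\log(n/\varepsilon))$ bits adds at most $\varepsilon/4$.

**⟨1⟩3.** Q.E.D.

PROOF: For each query, take the coordinatewise median of $O(\log(nd))$ independent estimates. By Hoeffding's inequality and a union bound, all $nd_v$ medians are within $\varepsilon$ with probability at least $2/3$. The cost is $O(nKd\log(nd))$ operations. □

### C.2 Hardness at every spread

*Proof of Theorem 4.2.* The map $v\mapsto2v-1$ on values sends each output $o$ to $2o-1$. So precision $\varepsilon$ for values in $\{-1,1\}$ gives precision $\varepsilon/2$ for values in $\{0,1\}$. It therefore suffices to treat values in $\{0,1\}$ and $\varepsilon<1/2$. Decreasing $\gamma$ strengthens the claim, so assume $\gamma<\kappa'$.

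Put $\tau=\lceil11/\gamma\rceil$ and $\theta=1/\tau$. Let $\alpha$ be the largest multiple of $\theta$ that is at most $\kappa'$, so that $\alpha>\kappa'-\theta>10\theta$. Take $c$ from Hypothesis 2.2 for $\gamma/2$, and take $C$ from Lemma 3.3 for $c$ and $\tau$.

ASSUME: an algorithm $\mathcal A$ solves the stated attention instances in time $O(n^{1+\kappa'-\gamma})$.

PROVE: an instance $(A,B)$ of $\mathsf{OV}_{n,\lceil c\log n\rceil}$ can be decided in time $O(n^{2-\gamma/2})$. We may take $n$ large.

LET: $J=\lfloor n^{\alpha-3\theta}\rfloor$ and $M=\lfloor n^{1-\alpha+\theta}\rfloor$, and let $\Lambda$ be an integer in $[\alpha\ln n-2,\ \alpha\ln n]$. Split $B$ into $\lceil n/J\rceil$ groups of size at most $J$. For each group $B'$ and each $\psi\in\Psi$, form an instance with:

- the query $(\Lambda/N)X_\psi(a)$ for each $a\in A$;
- $M$ copies of the key $Y(b)$, with value $1$, for each $b\in B'$;
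- $n_0=n-M|B'|$ zero keys with value $0$.

Pad all vectors with zeros to dimension $d$.

**⟨1⟩1.** These are instances of the stated form, and $n/2\le n_0\le n$.

PROOF: We have $MJ\le n^{1-2\theta}\le n/2$. By Lemma 3.3(i), every logit lies in $[0,\Lambda]\subseteq[0,\kappa'\ln n]$.

**⟨1⟩2.** If $(A,B)$ has no orthogonal pair, every output of every instance is at most $2n^{-\theta}$. Otherwise some output of some instance is at least $1-15n^{-\theta}$.

PROOF: The output for $a$ is $Z_a/(Z_a+n_0)$, where
$$Z_a=M\sum_{b\in B'}\exp\big(\Lambda\langle X_\psi(a),Y(b)\rangle/N\big).$$
If there is no orthogonal pair, Lemma 3.3(iii) gives $Z_a\le MJe^{\theta\Lambda}\le n^{1-\theta}$. If $\langle a,b\rangle=0$, take the group containing $b$ and the index $\psi$ of Lemma 3.3(ii). Then $Z_a\ge Me^\Lambda\ge n^{1+\theta}/(2e^2)\ge n^{1+\theta}/15$. Both claims follow from the bounds on $n_0$.

**⟨1⟩3.** With $O(\log n)$ runs of $\mathcal A$ on each instance, we can decide $(A,B)$ with error at most $1/3$.

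PROOF: For large $n$ we have $15n^{-\theta}<1/2-\varepsilon$. Answer YES if, on some instance, a majority of the runs report an output above $1/2$. By ⟨1⟩2, this is correct whenever a majority of the runs succeed on every instance. There are $O(n^{1-\alpha+4\theta})=O(n)$ instances, so Hoeffding's inequality and a union bound give the claim.

**⟨1⟩4.** Q.E.D.

PROOF: Listing $\Psi$, and writing any one instance, take time at most $n^{1+o(1)}$. This is within the time bound for one run of $\mathcal A$, because $\gamma<\kappa'$. Since $\kappa'<\alpha+\theta$ and $5\theta<\gamma/2$, the total time is
$$O\big(n^{1-\alpha+4\theta}\cdot n^{1+\kappa'-\gamma}\log n\big)\le O\big(n^{2-\gamma+5\theta}\log n\big)\le O\big(n^{2-\gamma/2}\big).$$
This contradicts the choice of $c$. □
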